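# A short proof of asymptotic normality in quantile regression for the single-index coefficient model

Claude

*Autonomous unpublished manuscript*

We give a short proof of the two theorems of Zhao, Lian and Liang (2017) on spline quantile regression for single-index coefficient models: a local minimizer of the check loss attains the nonparametric rate, and its index component is asymptotically normal. Both follow from one expansion of a difference quotient that is nonnegative at every local minimizer. We keep the original assumptions of independent sampling, bounded covariates, a regular error density and Hölder smoothness, and we weaken the growth conditions on the number of knots. The original identifiability condition cannot hold as printed, so we impose it on the tangent space of the sphere. We also state an eigenvalue condition on the spline design that the original proof uses implicitly.

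*Keywords:* asymptotic normality; B-splines; convexity; quantile regression; single-index coefficient models

## 1. Introduction

In the varying coefficient model of Hastie and Tibshirani [5], the regression coefficients are smooth functions of one variable. Xia and Li [17] took this variable to be an unknown linear combination of covariates, which gives the single-index coefficient model (SICM)

$$Y=\sum_{j=1}^p g_j(X^T\beta)Z_j+e .$$

Zhao, Lian and Liang [19] fitted its quantile version using polynomial splines and the check loss of Koenker and Bassett [8]. Their main theorem is the asymptotic normality of the estimator of $\beta$. It builds on a convergence rate for all the parameters.

Several related results are available. Ma and He [11] treated single-index quantile regression by a pseudo-profile method, and Zhang, Lian and Yu [18] studied partially linear single-index models. Li and Lv [10] allowed a separate index in each coefficient and used smoothed estimating equations. The general sieve theorem of Ding and Nan [4] allows a parameter inside an unknown function. However, it requires a twice differentiable criterion, and it takes the rate and stochastic equicontinuity as hypotheses. For the estimator considered here, the only proof we know is that of [19].

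That proof expands the objective function twice: first at the nonparametric scale, and then at the scale $n^{-1/2}$ after an empirical orthogonalization. Each expansion has its own covering argument and its own remainder analysis. There are seven lemmas, and the final steps call on Wang, Zhu and Zhou [16] and Shapiro [14].

In this paper, we expand a slope instead, and we do so once. We linearize the regression function inside the check loss and take a difference quotient with step $1/n$. By convexity, this quotient is nonnegative at a local minimizer, so zero residuals need not be counted. It is also Lipschitz in the parameters, so Bernstein's inequality on a single net controls it. The radial direction then gives the rate, and the least favorable directions give normality. We need no empirical projection, no random matrix estimate and no localization at the scale $n^{-1/2}$.

The ingredients have precedents. Linearizing inside a convex loss is the Gauss–Newton idea used computationally by Osborne and Watson [12] and Koenker and Park [9]. Radial arguments and score expansions in growing dimension appear in Portnoy [13] and He and Shao [6]. Perturbing a sieve estimator along an approximate least favorable direction is the method of Shen [15] and Chen and Shen [2], and is also used in [4]. The density-weighted projection, and its use in bounding the Hessian from below, come from [19]. Our contribution is to combine these so that one estimate proves both theorems.

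Section 2 defines the estimator and states the results, and Section 3 discusses their scope. The Appendix contains the complete proofs.

## 2. Quantile single-index coefficient models

### 2.1. Estimation

We observe $n$ independent copies of $(X,Z,Y)$, where $X\in\mathbb R^q$, $q\ge2$, $Z\in\mathbb R^p$ and

$$Y=g^T(U)Z+e,\qquad U=X^T\beta_0,\qquad P(e\le0\mid X,Z)=\tau\in(0,1).$$

Here $g=(g_1,\dots,g_p)^T$, and $\beta_0$ is a unit vector with positive first coordinate. Such vectors are parametrized smoothly by their last $q-1$ coordinates $\beta^{(-1)}$. Let $J$ be the $q\times(q-1)$ Jacobian $\partial\beta/\partial\beta^{(-1)}$ at $\beta_0$.

Fix an interval $[a,b]$ containing the values of $U$. Let $B=(B_1,\dots,B_K)^T$ be the B-spline basis of order $s$ on $[a,b]$ with equal knot spacing $h\asymp1/K$, scaled so that $\sum_kB_k=\sqrt K$. Since $X^T\beta$ may leave $[a,b]$ when $\beta\ne\beta_0$, we continue the first and last polynomial pieces beyond the endpoints. Put $\Pi(u)=Z\otimes B(u)$ and $\Pi=\Pi(U)$.

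Write $\mathbb P_n$ for the sample average and $\rho_\tau(u)=u(\tau-I\{u\le0\})$. The estimator is a local minimizer of

$$\mathbb P_n\,\rho_\tau\big(Y-\Pi(X^T\beta)^T\theta\big) \tag{1}$$

over $\|\beta\|=1$, $\beta_1>0$ and $\theta=(\theta_1^T,\dots,\theta_p^T)^T\in\mathbb R^{pK}$. We set $\hat g_j=B^T\hat\theta_j$.

### 2.2. Large sample properties

Let $f(\cdot\mid X,Z)$ be the conditional density of $e$, and let $f_0=f(0\mid X,Z)$. Let $\mathcal M$ be the space of square integrable variables of the form $\sum_l\mu_l(U)Z_l$. Denote by $E_{\mathcal M}$ the orthogonal projection onto $\mathcal M$ for the norm $\|\xi\|_f=(E[f_0\xi^2])^{1/2}$, applied to vectors coordinatewise. With $A^{\otimes2}=AA^T$, define

$$W=X\,g^{(1)T}(U)Z,\qquad \Phi=E\big[f_0(W-E_{\mathcal M}W)^{\otimes2}\big],\qquad \Sigma=\tau(1-\tau)E\big[(W-E_{\mathcal M}W)^{\otimes2}\big].$$

A function is Hölder of order $d$ if its $m$th derivative is Hölder continuous with exponent $d-m$, where $m$ is the largest integer less than $d$. Our assumptions are as follows.

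- **(A1)** $X$ and $Z$ are bounded.
- **(A2)** On a fixed neighborhood of zero, and uniformly in $(X,Z)$, the density $f(\cdot\mid X,Z)$ is bounded away from zero and infinity and has a bounded derivative.
- **(A3)** Each $g_j$ is Hölder of order $d\ge2$ on $[a,b]$.
- **(A4)** $E_{\mathcal M}W_j=\sum_l f_{jl}(U)Z_l$, where each $f_{jl}$ is Hölder of order $d'\ge1$ on $[a,b]$. Also $s\ge\max\{d,d'\}+1$.
- **(A5)** $\Psi=J^T\Phi J$ is positive definite.
- **(A6)** The eigenvalues of $E[\Pi\Pi^T]$ are bounded away from zero and infinity, uniformly in $K$.

Conditions (A1)–(A4) are those of [19]. Their fifth condition asks that $\Phi$ itself be positive definite. This is impossible, because $\beta_0^TW=Ug^{(1)T}(U)Z$ lies in $\mathcal M$, and hence $\Phi\beta_0=0$. Our (A5) is the weaker condition needed to define their limiting covariance.

Condition (A6) is not listed in [19], but it is used at the end of the proof of their Lemma 3, as a property of splines. It holds, for example, if $U$ has a density bounded away from zero and infinity on $[a,b]$ and $E[ZZ^T\mid U]$ is uniformly positive definite. Remark 1 shows that it cannot simply be dropped.

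A Hölder function of order $d\le s$ on $[a,b]$ is within uniform distance $CK^{-d}$ of the spline space (de Boor [3], Chapter XII). Fix any $\theta_0$ with

$$\max_j\sup_{[a,b]}|g_j-B^T\theta_{0j}|\le CK^{-d}, \tag{2}$$

and put $r_n=\sqrt{K/n}+K^{-d}$.

**Theorem 1.** *Assume* (A1)–(A6), *$K\to\infty$ and $K^3\log n/n\to0$. There is a sequence $(\hat\beta,\hat\theta)$ that locally minimizes* (1) *with probability tending to one and satisfies*

$$\|\hat\beta-\beta_0\|+\|\hat\theta-\theta_0\|=O_p(r_n). \tag{3}$$

*Consequently $\|\hat g_j-g_j\|_{L_2[a,b]}=O_p(r_n)$ for every $j$.*

**Theorem 2.** *Assume* (A1)–(A6) *and*

$$K^4\log n/n\to0,\qquad \sqrt nK^{1-2d}\to0,\qquad \sqrt nK^{-d-d'}\to0 .$$

*Let $(\hat\beta,\hat\theta)$ be any sequence that locally minimizes* (1) *with probability tending to one and satisfies* (3). *Then*

$$\sqrt n(\hat\beta-\beta_0)\xrightarrow{d}N\big(0,\;J(J^T\Phi J)^{-1}J^T\Sigma J(J^T\Phi J)^{-1}J^T\big).$$

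These growth conditions follow from those of [19]. Their first theorem assumes $K^{d+3/2}\log n/n\to0$. Their second assumes $K^{\max\{4,d+3/2\}}\log n/n\to0$, $\sqrt nK^{3/2-2d}\to0$ and $\sqrt nK^{-d-d'}\to0$. The optimal order $K\asymp n^{1/(2d+1)}$ satisfies our conditions for all $d\ge2$ and $d'\ge1$, whereas their second theorem excludes it when $d=2$.

**Remark 1.** Theorem 1 is false without (A6). Take $p=1$, $Z=1$, $g(u)=u$, $\beta_0=(1,0)^T$ and $\tau=1/2$. Let $X_1$ have distribution function $u^5$ on $[a,b]=[0,1]$, let $X_2$ be uniform on $[-1,1]$, and let $e$ be standard normal, all independent. With $d=d'=3$, $s=4$ and $K\asymp n^{1/5}$, conditions (A1)–(A5) and all the growth conditions above hold.

With probability bounded away from zero, exactly one $U_i$ lies in $[0,2h]$, and it lies in $[h/3,2h/3]$. Suppose a local minimizer satisfied (3). All fitted indices would be within $o_p(h)$ of the true ones. On this event, apart from a set of vanishing probability, the coefficient of $B_1$ would therefore affect observation $i$ alone. Local minimality would force its residual to vanish, giving $|e_i|=O_p(\sqrt Kr_n)=o_p(1)$. This is impossible, since $e_i$ is standard normal given the covariates.

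## 3. Conclusion and discussion

Under (A1)–(A6) and the stated growth conditions, the rate and the limit distribution follow from the same first-order inequality, applied in different directions. Apart from the central limit theorem and elementary facts about B-splines and nets, the proof uses only the spline approximation bound and Bernstein's inequality.

Like the proofs in [19], ours concern local minimizers near the truth and a deterministic basis. We make no claim about global minimizers, data-driven knots or estimation of the limiting covariance.

## Appendix: Technical proofs

Throughout, (A1)–(A6) hold, $K\to\infty$, $K^3\log n/n\to0$ and $n$ is large. We write $r=r_n$, so that $Kr\to0$ and $1/n\le r^2$. The $L_2(P)$ norm is denoted by $\|\cdot\|_2$, and it is equivalent to $\|\cdot\|_f$ by (A2). Expectations are taken with the parameters held fixed. Put

$$\varepsilon=\tau-I\{e\le0\},\qquad V=J^T(W-E_{\mathcal M}W).$$

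Then $E[\varepsilon\mid X,Z]=0$. The coordinates of $V$ are bounded and orthogonal to $\mathcal M$, and $\Psi=E[f_0VV^T]=E[f_0VW^T]J$.

We use the coordinates $\gamma=(\alpha,\eta)$, where $\alpha=\beta^{(-1)}-\beta_0^{(-1)}$ and $\eta=\theta-\theta_0$. Directions $v=(v_1,v_2)$ are partitioned in the same way. For a fixed $L$, let $\mathcal B=\{\gamma:\|\gamma\|\le Lr\}$. Positive constants $c,C$ may change from line to line, and may depend on $L$ unless we say otherwise.

Write $U_\alpha=X^T\beta$, and let $J_\alpha$ be the Jacobian at $\beta$. The error of the fitted quantile and its gradient are

$$\Delta_\gamma=\Pi(U_\alpha)^T(\theta_0+\eta)-g^T(U)Z,\qquad
D_\gamma=\begin{pmatrix}J_\alpha^TX\;\Pi^{(1)}(U_\alpha)^T(\theta_0+\eta)\\ \Pi(U_\alpha)\end{pmatrix}.$$

The gradient exists and is continuous because $s\ge3$. Denote the first block of $D_0$ by $W_K$; its second block is $\Pi$. The objective (1) equals $Q_n(\gamma)=\mathbb P_n\rho_\tau(e-\Delta_\gamma)$. Our difference quotient is

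$$\phi_{\gamma,v}=n\big\{\rho_\tau(e-\Delta_\gamma-D_\gamma^Tv/n)-\rho_\tau(e-\Delta_\gamma)\big\}.$$

**Lemma 1.** *If $Q_n(\gamma+tv)\ge Q_n(\gamma)$ for all small $t>0$, then $\mathbb P_n\phi_{\gamma,v}\ge0$.*

**Proof.** The function $\lambda(t)=\mathbb P_n\rho_\tau(e-\Delta_\gamma-tD_\gamma^Tv)$ is convex. Since $\rho_\tau$ is Lipschitz, $\lambda(t)=Q_n(\gamma+tv)+o(t)$ as $t\downarrow0$. Hence $n\{\lambda(1/n)-\lambda(0)\}\ge\lambda'(0+)\ge0$. $\square$

The next lemma collects the spline bounds. It does not involve the sample.

**Lemma 2.** *For $\gamma,\gamma'\in\mathcal B$ and $\|v\|\le1$:*

(i) $\|D_\gamma\|\le C\sqrt K$ *and* $\|D_\gamma-D_{\gamma'}\|\le CK^{3/2}\|\gamma-\gamma'\|$;

(ii) $\|(D_\gamma-D_0)^Tv\|_2\le CKr$;

(iii) $c\|v\|\le\|D_0^Tv\|_f\le C\|v\|$, *with constants independent of $L$.*

**Proof.** Suppose a polynomial of degree less than $s$ is bounded by $A$ on an interval of length $h$. By rescaling and equivalence of norms, its $l$th derivative is bounded by $CAh^{-l}$ on the concentric interval of length $3h$.

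Apply this fact on each knot interval to the $s$ basis functions active there, with $A=\sqrt K$. Apply it also to the difference between $B^T\theta_{0j}$ and the Taylor polynomial of $g_j$ of degree $m$ at the left endpoint, with $A=CK^{-d}$ by (2) and (A3). For $u\in[a-h,b+h]$, with second derivatives taken one-sided at knots, we obtain

$$\|\Pi^{(l)}(u)\|\le CK^{l+1/2}\quad(l=0,1,2),\qquad |\Pi^{(l)}(u)^T\theta_0|\le C\quad(l=1,2), \tag{4}$$

$$|\Delta_0|\le CK^{-d},\qquad \|W_K-J^TW\|\le CK^{1-d}. \tag{5}$$

(i) On $\mathcal B$, both $U_\alpha$ and $J_\alpha$ are bounded and $C$-Lipschitz in $\alpha$. In particular, $|U_\alpha-U|\le Cr\le h$. By (4),

$$|\Pi^{(l)}(u)^T(\theta_0+\eta)|\le C(1+K^{l+1/2}r)\le CK^{l-1/2},\qquad l=1,2.$$

Both claims follow by inserting this bound and (4) in the formula for $D_\gamma$.

(ii) For $\omega\in\mathbb R^{pK}$, let $S(\omega)=\sup_{|u-U|\le h}|\Pi^{(1)}(u)^T\omega|$. Separating the terms in $\theta_0$, $\eta$ and $v_2$, and using (4) for the first, gives

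$$|(D_\gamma-D_0)^Tv|\le C\{r+S(\eta)+rS(v_2)\}.$$

It therefore suffices to prove $\|S(\omega)\|_2\le CK\|\omega\|$.

On a knot interval $\mathcal I$ we have $K\le s\sum_kB_k^2$, where the sum runs over the $s$ active functions. The diagonal entries of $E[\Pi\Pi^T]$ are bounded, so $E[Z_j^2I\{U\in\mathcal I\}]\le C/K$. Let $\mathcal I_k$ be the union of the knot intervals where $B_k$ is active and their neighbors, at most $s+2$ intervals in all. For each $u$, the vector $\Pi^{(1)}(u)$ has at most $ps$ nonzero entries, and $|B_k^{(1)}|\le CK^{3/2}$. By the Cauchy–Schwarz inequality,

$$E\,S(\omega)^2\le CK^3\sum_{j,k}\omega_{jk}^2E[Z_j^2I\{U\in\mathcal I_k\}]\le CK^2\|\omega\|^2.$$

(iii) The upper bound follows from (A6) and the boundedness of $W_K$. The variable $W^TJv_1+\Pi^Tv_2$ differs from $V^Tv_1$ by an element of $\mathcal M$. Orthogonality, (5) and (A5) thus give

$$\|D_0^Tv\|_f\ge\|V^Tv_1\|_f-CK^{1-d}\|v_1\|\ge c\|v_1\|.$$

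Then (A6) gives $c\|v_2\|\le\|\Pi^Tv_2\|_f\le\|D_0^Tv\|_f+C\|v_1\|\le C\|D_0^Tv\|_f$. $\square$

The following is the only uniform stochastic estimate we need.

**Lemma 3.** *Let $\ell=K\log n/n$, let $M=M_n>0$ be deterministic, and let $\mathcal V_M=\{v:\|v\|\le1,\ |D_0^Tv|\le M\text{ a.s.}\}$. Uniformly over $\gamma\in\mathcal B$ and $v\in\mathcal V_M$,*

$$\mathbb P_n\phi_{\gamma,v}=E\big[f_0(\Delta_0+D_0^T\gamma)D_0^Tv\big]-\mathbb P_n[\varepsilon D_0^Tv]+O_p(\delta_M),$$

*where $\delta_M=Kr^2+Kr\sqrt\ell+\sqrt{Mr\ell}+\sqrt K\,\ell$.*

**Proof.** Write $w=D_\gamma^Tv$, $w_0=D_0^Tv$ and $\zeta_t=\Delta_\gamma+tw/n$ for $0\le t\le1$. Lemma 2 gives

$$|w|+|w_0|\le C\sqrt K,\qquad \|w\|_2+\|w_0\|_2\le C,\qquad \|w-w_0\|_2\le CKr.$$

Since $\Delta_\gamma=\Delta_0+\int_0^1D_{x\gamma}^T\gamma\,dx$, Lemma 2 and (5) also give

$$|\zeta_t|\le C\sqrt Kr\to0,\qquad \|\zeta_t-\Delta_0-D_0^T\gamma\|_2\le CKr^2,\qquad \|\zeta_t\|_2\le Cr. \tag{6}$$

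Integrating the derivative of $\rho_\tau$, as in Knight [7], yields $\phi_{\gamma,v}=w\int_0^1(I\{e\le\zeta_t\}-\tau)\,dt$. Hence $\xi=\phi_{\gamma,v}+\varepsilon w_0$ can be written as

$$\xi=\int_0^1\Big[(w-w_0)\big(I\{e\le\zeta_t\}-\tau\big)+w_0\big(I\{e\le\zeta_t\}-I\{e\le0\}\big)\Big]dt .$$

By (A2) and (6), $P(e\le\zeta_t\mid X,Z)-\tau=f_0\zeta_t+O(\zeta_t^2)$. The bounds above and the Cauchy–Schwarz inequality now give

$$E\xi=\int_0^1E[f_0w\zeta_t]\,dt+O(\sqrt Kr^2)=E\big[f_0w_0(\Delta_0+D_0^T\gamma)\big]+O(Kr^2). \tag{7}$$

Since $E[w_0^2|\zeta_t|]\le M\|w_0\|_2\|\zeta_t\|_2$, they also give

$$|\xi|\le C\sqrt K,\qquad E\xi^2\le2\|w-w_0\|_2^2+C\sup_tE[w_0^2|\zeta_t|]\le C(K^2r^2+Mr). \tag{8}$$

It remains to bound $\mathbb P_n\xi-E\xi$ uniformly. By Lemma 2(i), $\xi$ is Lipschitz in $(\gamma,v)$ with constant $C(n\sqrt K+K^{3/2})\le Cn^2$. The set $\mathcal B\times\mathcal V_M$ lies in a ball of radius 2 in dimension $O(K)$. It therefore contains an $n^{-3}$-net with at most $\exp(C_1K\log n)$ points. Moving to the nearest point of the net changes $\mathbb P_n\xi-E\xi$ by at most $C/n\le CKr^2$.

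Bernstein's inequality ([1], Theorem 2.10) states that if $|\xi|\le A$ and $E\xi^2\le\sigma^2$, then

$$P\big(|\mathbb P_n\xi-E\xi|>\sigma\sqrt{2x/n}+Ax/n\big)\le2\exp(-x),\qquad x>0.$$

Take $x=2C_1K\log n$, use (8), and sum over the net. With probability tending to one, $\sup|\mathbb P_n\xi-E\xi|\le C\delta_M$. Together with (7), this proves the lemma. $\square$

**Proof of Theorem 1.** Take $M=C\sqrt K$, so that $\mathcal V_M$ is the whole unit ball. Then $\delta_M=o(r)$, because

$$Kr\to0,\qquad K^2\ell\to0,\qquad \sqrt K\ell/r\le K\log n/\sqrt n\to0 .$$

Next consider

$$\|\mathbb P_n[\varepsilon D_0]\|^2=n^{-2}\sum_{i,i'}\varepsilon_i\varepsilon_{i'}D_{0i}^TD_{0i'}.$$

The diagonal contributes at most $CK/n$. The summands with $i<i'$ are centered and uncorrelated. By Lemma 2(iii) and (i), their second moments are at most $CE\|D_0\|^2\le CK$. The off-diagonal part is therefore $O_p(\sqrt K/n)=o_p(K/n)$. Also $\|E[f_0\Delta_0D_0]\|\le CK^{-d}$, by (5) and Lemma 2(iii). So there is a constant $C_0$, independent of $L$, such that

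$$\|\mathbb P_n[\varepsilon D_0]\|+\|E[f_0\Delta_0D_0]\|\le C_0r$$

with probability tending to one.

By Lemma 2(iii), the eigenvalues of $E[f_0D_0D_0^T]$ are at least some $c_0>0$, also independent of $L$. Fix $L=2C_0/c_0$, and let $\hat\gamma$ be a measurably chosen minimizer of the continuous function $Q_n$ on the compact ball $\mathcal B$. If $\|\hat\gamma\|=Lr$, Lemma 1 applies with $v=-\hat\gamma/\|\hat\gamma\|$, and Lemma 3 gives

$$0\le\mathbb P_n\phi_{\hat\gamma,v}\le C_0r-c_0Lr+o_p(r)=-C_0r+o_p(r).$$

The probability of this event tends to zero. With probability tending to one, $\hat\gamma$ is thus interior to $\mathcal B$ and is a local minimizer. Since $\|\hat\beta-\beta_0\|\le C\|\hat\alpha\|$, (3) follows.

Finally, $\int_a^b(B^T\omega)^2\le s\sum_k\omega_k^2\int_a^bB_k^2\le C\|\omega\|^2$ for $\omega\in\mathbb R^K$. Together with (2), this gives the rate for $\hat g_j$. $\square$

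For normality, we choose directions in which the spline error and the approximation bias drop out of Lemma 3.

**Proof of Theorem 2.** By (A4) and spline approximation, there is a deterministic $pK\times(q-1)$ matrix $\Lambda$ with $\|\Lambda^T\Pi-J^TE_{\mathcal M}W\|\le CK^{-d'}$. In particular $\Lambda^T\Pi$ is bounded, so $\|\Lambda\|\le C$ by (A6). Put $V_K=W_K-\Lambda^T\Pi$. By (5),

$$\|V_K-V\|\le C\kappa,\qquad \kappa=K^{1-d}+K^{-d'}.$$

For $v=(v_1,-\Lambda v_1)$ we have $D_0^Tv=V_K^Tv_1$. Hence there is a constant $c_1>0$ such that $v\in\mathcal V_1$ whenever $\|v_1\|\le c_1$. We evaluate the three terms of Lemma 3 in these directions, with $M=1$.

For the first term, $\Delta_0+\Pi^T\eta$ belongs to $\mathcal M$ and so is orthogonal to $V$. Therefore, uniformly on $\mathcal B$,

$$E\big[f_0(\Delta_0+D_0^T\gamma)V_K\big]=E\big[f_0(\Delta_0+\Pi^T\eta+W^TJ\alpha)V\big]+O(r\kappa)=\Psi\alpha+O(r\kappa),$$

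and

$$\sqrt n\,r\kappa=K^{3/2-d}+K^{1/2-d'}+\sqrt nK^{1-2d}+\sqrt nK^{-d-d'}\to0.$$

For the second term, Chebyshev's inequality gives $\mathbb P_n[\varepsilon V_K]=\mathbb P_n[\varepsilon V]+O_p(\kappa/\sqrt n)$.

For the third term, the condition $\sqrt nK^{1-2d}\to0$ implies $\log n/K\to0$. Thus

$$\sqrt nKr^2\le\frac{2K^2}{\sqrt n}+2\sqrt nK^{1-2d}\to0,\qquad K^3r^2\log n\le\frac{2K^4\log n}{n}+\frac{2\log n}{K}\to0 .$$

Also $(Kr\log n)^2=(K^3r^2\log n)(\log n/K)\to0$. It follows that

$$\sqrt n\,\delta_1\le\sqrt nKr^2+(K^3r^2\log n)^{1/2}+(Kr\log n)^{1/2}+Kr\log n\to0 .$$

On the event that $\hat\gamma$ is a local minimizer lying in $\mathcal B$, Lemmas 1 and 3 now give

$$0\le v_1^T\big(\Psi\hat\alpha-\mathbb P_n[\varepsilon V]\big)+o_p(n^{-1/2})\qquad\text{uniformly over }\|v_1\|\le c_1 .$$

Minimizing over $v_1$ shows that $\|\Psi\hat\alpha-\mathbb P_n[\varepsilon V]\|=o_p(n^{-1/2})$ on this event. By (3), the lower limit of its probability can be made arbitrarily close to one by increasing $L$. Hence $\hat\alpha=\Psi^{-1}\mathbb P_n[\varepsilon V]+o_p(n^{-1/2})$.

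Since $\hat\beta-\beta_0=J\hat\alpha+O(\|\hat\alpha\|^2)$, we obtain

$$\sqrt n(\hat\beta-\beta_0)=J\Psi^{-1}\frac1{\sqrt n}\sum_{i=1}^n\varepsilon_iV_i+o_p(1).$$

The vectors $\varepsilon_iV_i$ are independent and identically distributed, bounded and centered, with covariance $\tau(1-\tau)E[VV^T]=J^T\Sigma J$. The central limit theorem gives the stated limit. $\square$
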